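# THE EXACT INTEGRABILITY THRESHOLD FOR PONTRYAGIN'S PRINCIPLE IN STATE-CONSTRAINED PARABOLIC BOUNDARY CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Casas, Raymond and Zidani proved Pontryagin's principle for state-constrained boundary control of semilinear parabolic equations. They bound the derivatives of the nonlinear terms by functions in $L^q(Q)$ and $L^\sigma(\Sigma)$, with $q>N/2+1$ and $\sigma>N+1$. We determine how far this hypothesis can be relaxed, for divergence-form operators without lower order terms on connected Lipschitz domains. The principle holds for all problems with a given integrable majorant if and only if the majorant is in a parabolic Kato class. For the Laplacian it fails at $q=N/2+1$ and at $\sigma=N+1$, even when all states are Hölder continuous and Slater's condition holds. For a pointwise upper bound on the state, in contrast, it holds with a Radon measure multiplier down to $q=\sigma=1$, for almost every level of the bound. A linear example shows that exceptional levels occur.

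**Key words.** Optimal control, semilinear parabolic equations, state constraints, Pontryagin's principle, unbounded controls, Kato class, counterexamples.

**AMS subject classifications.** 49K20, 35K20

## 1. Introduction

Fix $T>0$, $1\le\sigma<\infty$, and a bounded connected Lipschitz domain $\Omega\subset\mathbb R^N$, $N\ge2$, with boundary $\Gamma$. Put $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. The state equation is

$$\partial_ty+Ay+f(x,t,y)=0\ \text{ in }Q,\qquad \partial_{n_A}y+g(s,t,y,v)=0\ \text{ on }\Sigma,\qquad y(0)=y_0. \tag{1.1}$$

The set $V_{ad}$ consists of the controls $v\in L^\sigma(\Sigma)$ with

$$v(s,t)\in V(s,t)\ \text{ a.e.},\qquad \int_\Sigma h(s,t,v)\in\{0\}^{\ell_0}\times(-\infty,0]^{\ell-\ell_0}. \tag{1.2}$$

The mixed constraints, with $I_i(y,v)=\int_\Sigma\Psi_i(s,t,y,v)$, are

$$I_i(y,v)=0\quad(1\le i\le d_0),\qquad I_i(y,v)\le0\quad(d_0<i\le d). \tag{1.3}$$

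For the cost

$$J(y,v)=\int_QF(x,t,y)+\int_\Sigma G(s,t,y,v)+\int_\Omega L(x,y(T))$$

we study the problems

$$(P)\qquad\inf\{J(y,v)\mid y\in C(\overline Q),\ (1.1)\text{–}(1.3)\text{ hold},\ \Phi(y)\in\mathcal C\},$$

$$(P_\gamma)\qquad\inf\{J(y,v)\mid y\text{ bounded},\ (1.1)\text{–}(1.3)\text{ hold},\ y\le\beta+\gamma\text{ a.e. in }O\}.$$

Here $\mathcal C$ is a convex set of continuous functions, $O\subset Q$ is open, $\beta\in C(\overline Q)$ and $\gamma\in\mathbb R$.

Casas, Raymond and Zidani [6] obtained Pontryagin's principle for $L^\sigma$-local solutions of $(P)$, with no multiplier for the integral constraints in (1.2). Earlier results are in [4, 12, 15]. In [6], $f'_y$ is bounded above by an $L^q$ function and $g'_y$ by an $L^\sigma$ function, locally uniformly in $y$. The second bound may grow linearly with the control. The exponents satisfy
$$q>N/2+1,\qquad\sigma>N+1.$$
This excludes, for example, a heat transfer coefficient controlled in $L^2(\Sigma)$.

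The authors point out that their estimates for the linear and adjoint equations do not depend on the size of the zero order coefficients [6, Remark 3.3 and Theorem 3.6]. One may therefore ask whether the upper bounds on $f'_y$ and $g'_y$ matter at all, once the states are continuous. We prove three things.

1. The principle holds for all problems with majorant $m$ exactly when $m$ is a Kato weight (Theorem 2.1). Already for the Laplacian, neither strict inequality above can be replaced by equality (Corollary 2.2). The counterexamples have bounded nonlinearities, so the failure is not caused by discontinuous states.
2. For $(P_\gamma)$ an integrable majorant suffices, for almost every $\gamma$ (Theorem 2.3).
3. The words "almost every" cannot be removed (Theorem 2.4).

Later work has lowered the integrability of the control in other settings. Schiela [16] obtained measure multipliers for convex problems with linear equations and discontinuous states. Christof and Vexler [8] treated distributed control of linear parabolic equations without control bounds. Casas and Wachsmuth [7] found bounded optimal controls for semilinear problems without state constraints. For semilinear state-constrained problems, the recent paper [5] assumes bounded controls in dimensions two and three. We know of no earlier necessary and sufficient condition on the majorant, and of no state-constrained principle with merely integrable $f'_y$ and $g'_y$.

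Several tools are borrowed. Kato classes come from the theory of Schrödinger operators [1, 17]. Lemma 3.5 is a linear parabolic version of the reduced limits of Marcus and Ponce [13]. Truncation of the potential, and nonexistence of solutions with Dirac data, are studied for elliptic equations by Orsina and Ponce [14]. Diffuse perturbations that preserve (1.2) come from [6]. The use of calmness and of almost every level follows [3, 9].

Section 3 treats the equations with integrable coefficients, and Section 4 the perturbations of controls. The positive results are proved in Section 5. The examples are built in Section 6.

## 2. Main results

We write $X=(x,t)$ and $Z=Q\cup\Sigma$. Let $\omega$ be the sum of $dx\,dt$ on $Q$, $ds\,dt$ on $\Sigma$, and $dx$ on $\Omega\times\{T\}$. The norms $\|\cdot\|_r$ refer to $\omega$. Functions on $Z$ or $\Sigma$ are extended by zero, and an integrable function $\phi$ is identified with the measure $\phi\,\omega$. We put $\mathcal F=f$ on $Q$ and $\mathcal F=g$ on $\Sigma$.

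### 2.1. Assumptions

Below, $M,M_1\in L^1(\omega)$ are nonnegative, $\eta$ is positive and nondecreasing, $\Lambda>0$ and $C_0\le0$. The functions $f,g,F,G,L,\Psi$, their derivatives in $y$, and $h$ are Carathéodory functions.

**(A1)** $Ay=-\sum_{i,j}D_i(a_{ij}(x,t)D_jy)$, where $(a_{ij})$ is measurable, bounded and uniformly elliptic.

**(A2)** $y_0\in C(\overline\Omega)$, and
$$|f(X,0)|\le M,\qquad C_0\le f'_y\le M\eta(|y|),$$
$$|g(X,0,v)|\le M+\Lambda|v|,\qquad C_0\le g'_y\le(M+\Lambda|v|)\eta(|y|).$$

**(A3)** $V$ is measurable with nonempty closed values in $\mathbb R$, and
$$|F|+|F'_y|\le M_1\eta(|y|),\qquad |L|+|L'_y|\le M_1\eta(|y|),\qquad |h|\le M_1+\Lambda|v|^\sigma,$$
$$|G|+|G'_y|+|\Psi|+|\Psi'_y|\le(M_1+\Lambda|v|^\sigma)\eta(|y|).$$

**(A4)** $\overline D\subset\overline Q$ is compact and $\Phi:C(\overline D)\to C(\overline D)$ is $C^1$. The set $\mathcal C\subset C(\overline D)$ is closed, convex and of finite codimension. That is, for some $z_0\in\mathcal C$, the set $\mathcal C-z_0$ is a neighborhood of $0$ in a closed subspace $Y$ of finite codimension.

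Apart from the connectedness of $\Omega$ and the absence of first order terms in $A$, these assumptions are weaker than those of [6].

For $\psi\in L^\infty(Z)$, let $K\psi$ be the weak solution of
$$\partial_tz+Az=\psi\ \text{ in }Q,\qquad\partial_{n_A}z=\psi\ \text{ on }\Sigma,\qquad z(0)=0.$$
The operator $K$ extends continuously to $L^1(Z)\to L^1(\omega)$; see Section 3. Let $y^0$ solve the homogeneous problem with initial value $y_0$. A *state* for $v$ is a function $y\in L^\infty(\omega)$ with
$$y=y^0-K\mathcal F(\cdot,y,v).$$
Under the hypotheses of [6], or when $\mathcal F$ is bounded, this is the usual weak solution.

Put $\mathcal A=\{a\in L^1(Z)\mid a\ge C_0\}$. For $a\in\mathcal A$ and $\mu\in\mathcal M(\overline Q)$, we call $p\in L^1(Z)$ an *adjoint state for $(a,\mu)$* if $ap\in L^1(Z)$ and

$$\int_Zp\,(\psi+aK\psi)=\langle\mu,K\psi\rangle\qquad\text{for all }\psi\in L^\infty(Z). \tag{2.1}$$

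This is Green's formula for
$$-\partial_tp+A^*p+ap=\mu|_Q,\qquad\partial_{n_{A^*}}p+ap=\mu|_\Sigma,\qquad p(T)=\mu|_{\overline\Omega\times\{T\}}.$$
As in [6, Theorem 3.6], it selects one weak solution. That theorem, applied to the measure $\mu-ap$, shows that $p$ has the Sobolev regularity obtained in [6].

### 2.2. Statement of the main result

A feasible pair $(\bar y,\bar v)$ is a *local solution* if it is optimal among feasible pairs with $\|v-\bar v\|_\sigma$ small enough. For such a pair, set $I_0=J$ and
$$\bar a=\mathcal F'_y(\cdot,\bar y,\bar v),\qquad\psi_v=g(\cdot,\bar y,\bar v)-g(\cdot,\bar y,v).$$
Let $\pi_i\in L^1(\omega)$ represent the derivative of $I_i$ in $y$ at $(\bar y,\bar v)$. The Hamiltonian is
$$H(v)=\nu G(\cdot,\bar y,v)+\lambda\cdot\Psi(\cdot,\bar y,v)-p\,g(\cdot,\bar y,v).$$

We say that *Pontryagin's principle holds* at $(\bar y,\bar v)$ for $(P)$ if there are $p$ and a nonzero $(\nu,\lambda,\mu)\in\mathbb R\times\mathbb R^d\times\mathcal M(\overline D)$ such that

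$$\nu\ge0,\qquad\lambda_i\ge0\ \text{ and }\ \lambda_iI_i(\bar y,\bar v)=0\quad(i>d_0), \tag{2.2}$$

$$\langle\mu,z-\Phi(\bar y)\rangle\le0\quad\text{for all }z\in\mathcal C, \tag{2.3}$$

$$p\text{ is an adjoint state for }\Big(\bar a,\ \nu\pi_0+\sum_{i\ge1}\lambda_i\pi_i+\Phi'(\bar y)^*\mu\Big), \tag{2.4}$$

$$\int_\Sigma[H(v)-H(\bar v)]\ge0\quad\text{for all }v\in V_{ad}\text{ with }p\psi_v\in L^1(\Sigma). \tag{2.5}$$

The integrability condition in (2.5) is automatic under the hypotheses of [6], and in all our counterexamples.

A nonnegative $m\in L^1(Z)$ is a *Kato weight* if

$$\lim_{n\to\infty}\big\|K\big(m\,1_{\{m>n,\ t>\tau\}}\big)\big\|_\infty=0\qquad\text{for every }\tau>0. \tag{2.6}$$

It is a *majorant at $\bar v$* if, for some nondecreasing $\eta_1$,
$$\mathcal F'_y(X,y,\bar v(X))\le(1+m(X))\,\eta_1(|y|)\qquad\text{for a.e. }X\text{ and all }y.$$
The function $M+|\bar v|$ is always a majorant. Under the hypotheses of [6] it is a Kato weight, by [6, Theorem 3.2].

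**Theorem 2.1.** *Assume (A1), let $1\le\sigma<\infty$, and let $m\in L^1(Z)$ be nonnegative.*

*(i) Suppose that $m$ is a Kato weight and that (A2)–(A4) hold. Then Pontryagin's principle holds at every local solution of $(P)$ at which $m$ is a majorant.*

*(ii) Suppose that $m$ is not a Kato weight. Then there is a problem $(P)$ satisfying (A2)–(A4) and $0\le\mathcal F'_y\le m$, whose unique solution is $(0,0)$, and for which the principle fails. It has the following further properties.*

- *There are no integral constraints, $V_{ad}$ is convex and bounded in $L^\infty(\Sigma)$, and $J$ is linear in $v$.*
- *$\mathcal F$ is $C^\infty$ in $y$ and bounded for $v\in V$, all states are Hölder continuous, and $\bar a=0$.*
- *$\Phi$ is the identity, and there are arbitrarily small controls whose states and linearized states are interior to $\mathcal C$.*
- *The pair $(0,0)$ also minimizes $J+2\operatorname{dist}(y,\mathcal C)$ over $V_{ad}$.*

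**Corollary 2.2.** *Let $A=-\Delta$.*

*(i) Theorem 2.1(i) applies whenever $m|_Q$ and $m|_\Sigma$ belong to the Lorentz spaces $L^{N/2+1,1}(Q)$ and $L^{N+1,1}(\Sigma)$.*

*(ii) There is a counterexample as in Theorem 2.1(ii) with $g=-v$ and $0\le f'_y\le m\in L^{N/2+1}(Q)$.*

*(iii) For every $\sigma\le N+1$, the principle fails at the unique solution of a problem $(P)$ satisfying (A2)–(A4) in which $f=0$ and $g=g(y,v)\in C^\infty(\mathbb R^2)$ is bounded, with $0\le g'_y\le1+|v|$. In this problem $V_{ad}$ is convex and bounded in $L^{N+1}(\Sigma)$, all states are Hölder continuous, and Slater's condition holds.*

### 2.3. Pontryagin's principle for pointwise bounds

Put $e_\gamma(y)=\|(y-\beta-\gamma)^+\|_{L^\infty(O)}$. A local solution of $(P_\gamma)$ is *calm* if, for some $r>0$,

$$J(y,v)+r\,e_\gamma(y)\ge J(\bar y,\bar v) \tag{2.7}$$

whenever (1.1)–(1.3) hold and $\|v-\bar v\|_\sigma+e_\gamma(y)$ is small enough.

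The *contact set* $S$ consists of the points $X\in\overline O$ at which the essential upper limit of $\bar y-\beta$, taken in $O$, equals $\gamma$. It is compact. For continuous $\bar y$ it is $\{X\in\overline O\mid\bar y=\beta+\gamma\}$.

**Theorem 2.3.** *Assume (A1)–(A3), with any $1\le\sigma<\infty$. For almost every $\gamma$, all local solutions of $(P_\gamma)$ are calm. At each calm local solution there are $(\nu,\lambda)\ne0$, a finite Radon measure $\mu\ge0$ supported in $S$, and an adjoint state $p$ for $(\bar a,\ \nu\pi_0+\sum\lambda_i\pi_i+\mu)$, such that (2.2) and (2.5) hold. In the absence of (1.3) one can take $\nu=1$.*

The theorem covers the boundary condition $\partial_ny+v(y-1)=0$ with $0\le v\in L^2(\Sigma)$, in every dimension $N\ge2$.

**Theorem 2.4.** *Let $A=-\Delta$. There is a problem $(P_0)$ with $f=0$, $g=my-v$, $0\le m\in L^{N+1}(\Sigma)$, bounded controls, a linear cost, a smooth $\beta$ and no integral constraints, at whose unique solution the multiplier conditions of Theorem 2.3 hold only with $\nu=0$ and $\mu=0$. The same is true with $f=my$, $g=-v$ and $0\le m\in L^{N/2+1}(Q)$.*

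## 3. State and adjoint equations

For bounded $a\in\mathcal A$, define $K_a$ like $K$, with the term $az$ added both in $Q$ and on $\Sigma$. We use three known facts.

**(F1)** For bounded $\psi$, the function $K_a\psi$ is continuous on $\overline Q$, the comparison principle holds, and

$$\|K_a\psi\|_\infty\le C\|\psi\|_{N+2},\qquad\|K_a\psi\|_1\le C\|\psi\|_1, \tag{3.1}$$

with $C$ independent of $a$. The first bound is in [6, Theorem 3.2]. The second follows by duality from the same theorem for the backward equation.

**(F2)** For some $\alpha>0$, $\|K\psi\|_{C^\alpha(\overline Q)}\le C\|\psi\|_\infty$. Nonnegative solutions of the homogeneous conormal problem satisfy the Harnack inequality and the local Hölder estimate up to $\Gamma$. These are the interior results of [2] and [11, Chapter III], after flattening $\Gamma$ and reflecting evenly. Under this reflection a bounded boundary datum becomes the divergence of a bounded field.

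**(F3)** Define $K_a^*\mu\in L^1(Z)$ by $\int_Z\psi K_a^*\mu=\langle\mu,K_a\psi\rangle$. By [6, Theorem 3.6], for some $r_0>1$ the function $p=K^*\mu$ belongs to $L^{r_0}(0,T;W^{1,r_0}(\Omega))$, with norm at most $C\|\mu\|$. Its values on $\Sigma$ are its trace, and
$$\mathcal B(p,\zeta):=\int_Q\Big(p\,\partial_t\zeta+\sum a_{ji}D_jp\,D_i\zeta\Big)=\langle\mu,\zeta\rangle$$
for all $\zeta\in C^1(\overline Q)$ with $\zeta(0)=0$.

### 3.1. State equation

For $a\in\mathcal A$ and $\phi\in L^1(Z)$, set $K_a\phi=\lim_nK_{a\wedge n}\phi$ in $L^1(\omega)$. The limit exists because the sequence decreases when $\phi\ge0$. The operator $K_a$ is positive, is nonincreasing in $a$, and satisfies (3.1).

**Lemma 3.1.** *Let $a,b\in\mathcal A$, $\phi\in L^1(Z)$ and $\psi\in L^\infty(Z)$. If $w$ is bounded and $w+K(aw)=K\phi$, then $w=K_a\phi$. Conversely, $w=K_a\psi$ satisfies $w+K(aw)=K\psi$. With $C$ independent of $a$,*

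$$K_a|a|\le C,\qquad\|K_a\phi\|_\infty\le C\|K\phi\|_\infty, \tag{3.2}$$

$$K_a\psi-K_b\psi=K_a\big((b-a)K_b\psi\big). \tag{3.3}$$

*Proof.* Put $a_n=a\wedge n$. By density, $K_{a_n}=(I-K_{a_n}a_n)K$ on $L^1(Z)$. Applying $I-K_{a_n}a_n$ to the equation for $w$ gives
$$w=K_{a_n}\big(\phi-(a-a_n)w\big).$$
The right side tends to $K_a\phi$ by (3.1). The converse follows by dominated convergence, and (3.3) follows from these two statements.

For bounded $a$, the function $1-K_aa$ solves the homogeneous problem with potential $a$ and initial value $1$. It is therefore nonnegative. Since $|a|\le a+2|C_0|$,
$$K_a|a|\le1+2|C_0|K_{C_0}1\le C.$$
For general $a$, use $K_a|a_n|\le K_{a_n}|a_n|$ and let $n\to\infty$. Finally, if $w=K\phi$ is bounded, the first statement gives $w=K_a\phi+K_a(aw)$. This proves the second bound in (3.2). □

In particular,

$$\|K_a\psi-K_b\psi\|_1\le C\|a-b\|_1\|\psi\|_\infty. \tag{3.4}$$

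The Kato condition upgrades this to continuity in the uniform norm.

**Lemma 3.2.** *Let $m$ be a Kato weight, $R>0$ and $\psi\in L^\infty(Z)$. Then $a\mapsto K_a\psi$ is continuous from $\{a\in\mathcal A\mid a\le R(1+m)\}$, with the $L^1$ norm, into $C(\overline Q)$.*

*Proof.* Put $a^\tau=a1_{\{t>\tau\}}$. By (3.2) and (3.3),
$$\|K_a\psi-K_{a^\tau}\psi\|_\infty\le C\sup_{t\le\tau}K_{C_0}|\psi|.$$
This tends to zero with $\tau$, uniformly in $a$. For fixed $\tau$ and $n\ge1$, (3.1)–(3.3) give
$$\|K_{a^\tau}\psi-K_{b^\tau}\psi\|_\infty\le C\|K(m1_{\{m>n,\,t>\tau\}})\|_\infty+C\|(a-b)1_{\{m\le n\}}\|_{N+2}.$$
The first term is small for large $n$. For fixed $n$, the second tends to zero with $\|a-b\|_1$. Thus the map is continuous into $L^\infty(\omega)$. In particular, $K_a\psi$ is the uniform limit of the continuous functions $K_{a\wedge n}\psi$. □

**Lemma 3.3.** *A control has at most one state. If $\bar y$ is the state of $\bar v$ and $\psi_v$ is bounded, then $v$ has a state $y$, and*

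$$y-\bar y=K_a\psi_v,\qquad a=\int_0^1\mathcal F'_y\big(\cdot,\bar y+\theta(y-\bar y),v\big)\,d\theta\in\mathcal A. \tag{3.5}$$

*Proof.* The difference $w$ of two states of one control satisfies $w+K(aw)=0$ for some $a\in\mathcal A$. Hence $w=0$.

For existence, let $a(u)$ be the coefficient in (3.5) with $u$ in place of $y-\bar y$. The map $u\mapsto K_{a(u)}\psi_v$ preserves the closed convex set
$$\{u\in L^1(\omega)\mid |u|\le K_{C_0}|\psi_v|\},$$
and it is continuous by (3.4). Its values have the form $K\phi$, with $|\phi|$ bounded by one integrable function. Such $\phi$ are approximated in $L^1$ by their truncations, uniformly. So the range is relatively compact, by (F2) and (3.1). Schauder's theorem gives a fixed point. □

### 3.2. Adjoint equation

**Lemma 3.4.** *There is at most one adjoint state for $(a,\mu)$. If it exists, it is the $L^1$ limit of $K^*_{a\wedge n}\mu$. It exists if $\mu\ll\omega$, and also if $a\le R(1+m)$ for a Kato weight $m$. In both cases*

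$$\int_Zp\psi=\langle\mu,K_a\psi\rangle\qquad\text{for all }\psi\in L^\infty(Z). \tag{3.6}$$

*Proof.* For bounded $a$, (2.1) is equivalent to $p=K_a^*\mu$. Put $a_n=a\wedge n$ and $p_n=K^*_{a_n}\mu$. An adjoint state satisfies $p=K^*_{a_n}(\mu-(a-a_n)p)$. Hence
$$\|p-p_n\|_1\le C\|(a-a_n)p\|_1\to0.$$

For existence we may assume $\mu\ge0$. Then $p_n$ decreases to some $p\ge0$. By (3.2), $\|a_np_n\|_1\le C\|\mu\|$, so $ap\in L^1$ by Fatou's lemma. We must pass to the limit in $\int a_np_nK\psi$. On $\{a\le j\}$, dominated convergence applies.

If $\mu\ll\omega$, then
$$\int_{\{a>j\}}a_np_n\le\big\langle\mu,\min\{C,K_{C_0}(a1_{\{a>j\}})\}\big\rangle.$$
The right side is independent of $n$ and tends to zero as $j\to\infty$.

In the Kato case, (3.2) gives
$$\int_{\{a>j\}}a_np_n|K\psi|\le C\sup_{t\le\tau}|K\psi|+C\|K(a1_{\{a>j,\,t>\tau\}})\|_\infty.$$
This is small if we choose first $\tau$ and then $j$.

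So (2.1) holds in both cases. Formula (3.6) is the limit of the same formula for $a_n$, by dominated convergence or by Lemma 3.2. □

Fix a smooth nonincreasing function $\vartheta$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put
$$\Theta_R(y)=\int_0^y\vartheta(u/R)\,du.$$
This function is concave, and $\min(y,R)\le\Theta_R(y)\le\min(y,2R)$ for $y\ge0$.

The next lemma says that a limit of adjoint equations may lose part of the measure, but keeps its sign.

**Lemma 3.5.** *Let $a_k\in\mathcal A$ converge to $a$ in $L^1$, and let $\mu_k\ge0$ converge weakly-star to $\mu$ in $\mathcal M(\overline Q)$. Let $p_k$ be adjoint states for $(a_k,\mu_k)$. Then a subsequence converges in $L^1(Z)$ to an adjoint state for $(a,\mu^\#)$, where $0\le\mu^\#\le\mu$.*

*Proof.* For bounded $b$, the operator $K_b:L^\infty(Z)\to C(\overline Q)$ is compact by (F2). So $K_b^*$ maps weakly-star convergent sequences to $L^1$-convergent ones.

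Using this and Lemma 3.4, we first truncate $a_k$ and then replace $\mu_k$ by a bounded nonnegative density on $Q$. This can be done with the same limits $a,\mu$, and with a change in $p_k$ that tends to zero in $L^1$. We may thus assume that $p_k\ge0$ is an energy solution with $p_k(T)=0$.

The measures $a_kp_k$ are bounded, by (3.2). Along a subsequence they converge weakly-star to a measure $\kappa$, and
$$p_k=K^*(\mu_k-a_kp_k)\to p:=K^*(\mu-\kappa)$$
in $L^1(Z)$ and a.e. We may also assume $a_k\to a$ a.e. Fatou's lemma, applied to $(a_k-C_0)p_k$, gives $ap\in L^1$ and $\kappa\ge ap$. Let $\mu^\#$ be the restriction of $\mu-\kappa+ap$ to $\{t>0\}$. Then $\mu^\#\le\mu$, and $p$ is an adjoint state for $(a,\mu^\#)$.

Take $\zeta\in C^1(\overline Q)$ with $\zeta\ge0$ and $\zeta(0)=0$. Test the equation of $p_k$ with $\Theta_R'(p_k)\zeta$. Since $\Theta_R''\le0$ and $\mu_k\ge0$,
$$\mathcal B(\Theta_R(p_k),\zeta)+\int_Za_kp_k\Theta_R'(p_k)\zeta\ge0.$$
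By (F3), $\Theta_R(p_k)\rightharpoonup\Theta_R(p)$ in $L^{r_0}(0,T;W^{1,r_0}(\Omega))$. Also $0\le p_k\Theta'_R(p_k)\le2R$. We can therefore let $k\to\infty$. Since $ap\in L^1$, we can then let $R\to\infty$. The result is
$$\langle\mu^\#,\zeta\rangle=\mathcal B(p,\zeta)+\int_Zap\zeta\ge0.$$
Hence $\mu^\#\ge0$. □

## 4. Technical results

Let $\bar v\in V_{ad}$ have the state $\bar y$. Let $\mathcal T$ be the set of $v\in V_{ad}$ such that $M+|v|+|\bar v|$ is bounded on $\{v\ne\bar v\}$. For $v\in\mathcal T$ the function $\psi_v$ is bounded, and we put
$$z_v=K_{\bar a}\psi_v,\qquad\Delta_i(v)=I_i(\bar y,v)-I_i(\bar y,\bar v)+\langle\pi_i,z_v\rangle.$$
We write $\mathbb S_n=\{\xi\in[0,1]^n\mid\sum\xi_j=1\}$.

### 4.1. Diffuse perturbations

**Proposition 4.1.** *Let $v_1,\dots,v_n\in\mathcal T$. For $0<\varepsilon<1/n$ and $\xi\in\mathbb S_n$ there are controls $v_{\varepsilon,\xi}\in\mathcal T$, with states $y_{\varepsilon,\xi}$ and coefficients $a_{\varepsilon,\xi}$ given by (3.5), such that, uniformly in $\xi$ as $\varepsilon\to0$,*

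$$\|v_{\varepsilon,\xi}-\bar v\|_\sigma+\|a_{\varepsilon,\xi}-\bar a\|_1\to0, \tag{4.1}$$

$$\Big\|y_{\varepsilon,\xi}-\bar y-\varepsilon\sum_j\xi_jK_{a_{\varepsilon,\xi}}\psi_{v_j}\Big\|_\infty=O(\varepsilon^2), \tag{4.2}$$

$$I_i(y_{\varepsilon,\xi},v_{\varepsilon,\xi})=I_i(\bar y,\bar v)+\varepsilon\sum_j\xi_j\Delta_i(v_j)+o(\varepsilon)\qquad(0\le i\le d). \tag{4.3}$$

*For fixed $\varepsilon$, both $y_{\varepsilon,\xi}\in L^\infty(\omega)$ and the left side of (4.3) are continuous in $\xi$. If $m$ is a majorant at $\bar v$, then $a_{\varepsilon,\xi}\le R(1+m)$ for a fixed $R$.*

*Proof.* Consider any finite family of integrable functions on $\Sigma$ that contains $1$. Repeated bisection by Lyapunov's convexity theorem yields a measurable $U:\Sigma\to[0,1]$ with
$$\int_{\{U\in\mathcal I\}}\phi=|\mathcal I|\int_\Sigma\phi$$
for every $\phi$ in the family and every interval $\mathcal I\subset[0,1]$.

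We put in the family the increments of $h$, $G(\cdot,\bar y,\cdot)$ and $\Psi(\cdot,\bar y,\cdot)$ between $\bar v$ and each $v_j$. We also put in it the functions $\psi_{v_j}K^*\delta_X$, for $X$ in a finite $\varepsilon^{2/\alpha}$-net of $\overline Q$. Define
$$v_{\varepsilon,\xi}=v_j\quad\text{on }\Big\{\tfrac{j-1}n\le U<\tfrac{j-1}n+\varepsilon\xi_j\Big\},\qquad v_{\varepsilon,\xi}=\bar v\quad\text{elsewhere}.$$
The integral of $h$ at this control is a convex combination of its integrals at $\bar v,v_1,\dots,v_n$. Hence $v_{\varepsilon,\xi}\in\mathcal T$.

The function $K(\psi_{v_{\varepsilon,\xi}}-\varepsilon\sum\xi_j\psi_{v_j})$ vanishes on the net and has bounded $C^\alpha$ norm. It is therefore $O(\varepsilon^2)$. Now (3.2) and (3.5) give (4.2), and in particular $\|y_{\varepsilon,\xi}-\bar y\|_\infty=O(\varepsilon)$.

The control is changed by a bounded amount on a set of measure $\varepsilon|\Sigma|$. So (4.1) follows by dominated convergence. The coefficient $a_{\varepsilon,\xi}$ is uniformly bounded on that set, which proves the assertion about $m$.

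By (3.4), the difference $(y_{\varepsilon,\xi}-\bar y)/\varepsilon-\sum\xi_jz_{v_j}$ is bounded and tends to zero in $L^1(\omega)$. With (A3) and the mean value formula, this gives
$$I_i(y_{\varepsilon,\xi},v_{\varepsilon,\xi})-I_i(\bar y,v_{\varepsilon,\xi})=\varepsilon\sum\xi_j\langle\pi_i,z_{v_j}\rangle+o(\varepsilon).$$
The remaining increment in (4.3) is exact by the choice of $U$.

Finally, by (3.5), $y_{\varepsilon,\xi}-y_{\varepsilon,\xi'}=K_b\psi$, where $b\in\mathcal A$ and $\psi$ is uniformly bounded and vanishes outside a set of measure $O(|\xi-\xi'|)$. Continuity follows from (3.1) and (A3). □

**Lemma 4.2.** *If the inequality in (2.5) holds for all $v\in\mathcal T$, then (2.5) holds.*

*Proof.* Take $v$ as in (2.5). Put
$$u=h(\cdot,v)-h(\cdot,\bar v),\qquad w=H(v)-H(\bar v),\qquad\Sigma_n=\{M+|v|+|\bar v|\le n\}\subset\Sigma.$$
The subspaces $\{\int_{\Sigma_n}\theta u\mid\theta\in L^\infty\}$ of $\mathbb R^\ell$ increase with $n$, so they are constant from some $n_0$ on. The vectors $\int_{\Sigma\setminus\Sigma_n}u$ lie in this final subspace and tend to zero. Hence there are $\theta'_n$, vanishing outside $\Sigma_{n_0}$, with
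$$\|\theta'_n\|_\infty\to0,\qquad\int_\Sigma\theta'_nu=\tfrac12\int_{\Sigma\setminus\Sigma_n}u.$$

For large $n$, the function $\theta_n=\frac12 1_{\Sigma_n}+\theta'_n$ takes values in $[0,1]$, and $\int\theta_nu=\frac12\int u$. Lyapunov's theorem gives a set $B_n\subset\Sigma_n$ with $\int_{B_n}(u,w)=\int\theta_n(u,w)$. The control equal to $v$ on $B_n$ and to $\bar v$ elsewhere belongs to $\mathcal T$. Thus $\int\theta_nw\ge0$, and in the limit $\int w\ge0$. □

### 4.2. A multiplier rule

We use the following form of the classical argument by separation and Brouwer's theorem.

**Lemma 4.3.** *Let $E:\mathcal T\to\mathbb R^k$. Let $\mathcal K\subset\mathbb R^{\mathcal T}$ be nonempty, convex and compact for pointwise convergence. Suppose that for all $v_1,\dots,v_n\in\mathcal T$ there are continuous maps $E_\varepsilon:\mathbb S_n\to\mathbb R^k$ and functions $R_\varepsilon:\mathbb S_n\to\mathbb R$ such that, uniformly in $\xi$,*
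$$E_\varepsilon(\xi)=\varepsilon\sum\xi_jE(v_j)+o(\varepsilon),\qquad R_\varepsilon(\xi)\le\varepsilon\max_{\varphi\in\mathcal K}\sum\xi_j\varphi(v_j)+o(\varepsilon).$$
*Suppose also that the system $E_\varepsilon=0$, $R_\varepsilon<0$ has no solution for small $\varepsilon$. Then there are $\varphi\in\mathcal K$ and $(\kappa,\lambda')\ne0$, with $\kappa\ge0$, such that $\kappa\varphi+\lambda'\cdot E\ge0$ on $\mathcal T$.*

*Proof.* Fix $v_1,\dots,v_n$. Write $E(\xi)=\sum\xi_jE(v_j)$, and let $R(\xi)$ be the maximum above. The set
$$\{(E(\xi),u)\mid\xi\in\mathbb S_n,\ u\ge R(\xi)\}$$
is convex.

Suppose that $0$ is interior to it. Then there are a simplex $P\subset\mathbb R^k$ with $0$ in its interior, a number $\delta>0$, and an affine map $\Xi:P\to\mathbb S_n$ such that $E(\Xi x)=x$ and $R(\Xi x)\le-\delta$. For small $\varepsilon$, the map $x\mapsto x-E_\varepsilon(\Xi x)/\varepsilon$ sends $P$ into itself. A fixed point yields a solution of the excluded system, a contradiction.

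Separation therefore gives a unit vector $(\kappa,\lambda')$, with $\kappa\ge0$, such that $\kappa R+\lambda'\cdot E\ge0$ on $\mathbb S_n$. The minimax theorem gives $\varphi\in\mathcal K$ for which the conclusion holds at $v_1,\dots,v_n$. The triples $(\kappa,\lambda',\varphi)$ range over a compact set, and each $v$ imposes a closed condition. The finite intersection property ends the proof. □

## 5. Proof of Pontryagin's principle

### 5.1. Proof of Theorem 2.1(i)

By Lemma 3.2 and Proposition 4.1, the states $y_{\varepsilon,\xi}$ are continuous, and uniformly in $\xi$

$$y_{\varepsilon,\xi}=\bar y+\varepsilon\sum\xi_jz_{v_j}+o(\varepsilon)\quad\text{in }C(\overline Q). \tag{5.1}$$

Let $\Pi$ be a continuous projection onto $Y$, and let $(\theta_l)$ be a basis of the annihilator of $Y$. Let $\mathfrak j(z)$ be the gauge of $\mathcal C-z_0$ evaluated at $\Pi(z-z_0)$. It is convex and continuous, and
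$$\mathcal C=\{z\mid\mathfrak j(z)\le1,\ \langle\theta_l,z-z_0\rangle=0\text{ for all }l\}.$$

Put $\bar z=\Phi(\bar y)$. We apply Lemma 4.3, evaluating all quantities at $(y_{\varepsilon,\xi},v_{\varepsilon,\xi})$.

- The components of $E_\varepsilon$ are the $I_i$ with $1\le i\le d_0$ and the $\langle\theta_l,\Phi(y)-\bar z\rangle$. Those of $E$ are the corresponding $\Delta_i(v)$ and $\langle\theta_l,\Phi'(\bar y)z_v\rangle$.
- $R_\varepsilon$ is the maximum of $J-J(\bar y,\bar v)$, of the active $I_i$ with $i>d_0$, and, if $\mathfrak j(\bar z)=1$, of $\mathfrak j(\Phi(y))-1$.
- $\mathcal K$ is the convex hull of $\Delta_0$, of the $\Delta_i$ for those active indices, and, if $\mathfrak j(\bar z)=1$, of the functions $v\mapsto\langle\zeta,\Phi'(\bar y)z_v\rangle$ with $\zeta\in\partial\mathfrak j(\bar z)$.

The expansions follow from (4.3), (5.1) and the formula for the directional derivative of a continuous convex function. Inactive constraints remain satisfied for small $\varepsilon$. So local optimality excludes the system $E_\varepsilon=0$, $R_\varepsilon<0$.

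We obtain $\nu,\lambda$ satisfying (2.2), and a measure $\mu=\sum c_l\theta_l+\kappa_0\zeta$. Here $\kappa_0\ge0$, $\kappa_0=0$ if $\mathfrak j(\bar z)<1$, and $(\nu,\lambda,c,\kappa_0)\neq0$. They satisfy

$$\nu\Delta_0(v)+\sum\lambda_i\Delta_i(v)+\langle\mu,\Phi'(\bar y)z_v\rangle\ge0\qquad(v\in\mathcal T). \tag{5.2}$$

For $z\in\mathcal C$ we have $\langle\mu,z-\bar z\rangle\le\kappa_0(\mathfrak j(z)-1)\le0$, which is (2.3). Taking $z=z_0$ shows that $\mu=0$ forces $\kappa_0=0$, and then $c=0$. Thus $(\nu,\lambda,\mu)\ne0$.

Lemma 3.4 gives $p$ satisfying (2.4). By (3.6), the left side of (5.2) is $\int_\Sigma[H(v)-H(\bar v)]$. Lemma 4.2 concludes the proof. □

### 5.2. Proof of Theorem 2.3

**Step 1: calmness.** Take a countable base of open sets $\mathcal U$ of $L^\sigma(\Sigma)$. Let $W_{\mathcal U}(\gamma)$ be the value of $(P_\gamma)$ with the extra restriction $v\in\mathcal U$. Each $W_{\mathcal U}$ is nonincreasing. So, outside one null set of levels, every $W_{\mathcal U}$ that is finite at $\gamma$ is finite nearby and differentiable at $\gamma$.

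For a local solution at such a level, choose $\mathcal U\ni\bar v$ with $W_{\mathcal U}(\gamma)=J(\bar y,\bar v)$. If (1.1)–(1.3) hold and $v\in\mathcal U$, then $J(y,v)\ge W_{\mathcal U}(\gamma+e_\gamma(y))$. This gives (2.7).

**Step 2: an upper expansion.** The expansion (5.1) is no longer available. Let $\mathcal P$ be the set of adjoint states for pairs $(\bar a,\mu')$, where $\mu'\ge0$ is supported in $S$ and has mass at most $1$. This set is convex and contains $0$. By Lemma 3.5 it is compact in $L^1(Z)$. We claim that, uniformly in $\xi$,

$$e_\gamma(y_{\varepsilon,\xi})\le\varepsilon\,\mathfrak s(\xi)+o(\varepsilon),\qquad\mathfrak s(\xi):=\max_{p\in\mathcal P}\sum_j\xi_j\int_\Sigma p\,\psi_{v_j}\ge0. \tag{5.3}$$

Otherwise there are $\delta>0$, $\varepsilon_k\to0$, $\xi^k\to\xi$, and sets $O_k\subset O$ of positive measure on which
$$y_k-\beta-\gamma>\varepsilon_k(\mathfrak s(\xi)+\delta),\qquad y_k:=y_{\varepsilon_k,\xi^k}.$$
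Let $\mu_k$ be normalized Lebesgue measure on $O_k$. On $O_k$ we have $\bar y>\beta+\gamma-C\varepsilon_k$. So every weak-star limit of $(\mu_k)$ is supported in $S$.

By Lemma 3.4 there is an adjoint state $p_k$ for $(a_{\varepsilon_k,\xi^k},\mu_k)$. By (4.1) and Lemma 3.5, a subsequence converges in $L^1$ to some $p\in\mathcal P$. Since $\bar y\le\beta+\gamma$ in $O$, (4.2) and (3.6) give
$$\mathfrak s(\xi)+\delta\le\Big\langle\mu_k,\frac{y_k-\bar y}{\varepsilon_k}\Big\rangle=\sum_j\xi^k_j\int_\Sigma p_k\psi_{v_j}+O(\varepsilon_k).$$
The limit of the right side is at most $\mathfrak s(\xi)$. This contradiction proves (5.3).

**Step 3: multipliers.** Apply Lemma 4.3 with $E_\varepsilon=(I_i)_{1\le i\le d_0}$. Let $R_\varepsilon$ be the maximum of $J+re_\gamma-J(\bar y,\bar v)$ and of the active $I_i$ with $i>d_0$. Let $\mathcal K$ be the convex hull of the corresponding $\Delta_i$ and of the functions
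$$v\mapsto\Delta_0(v)+r\int_\Sigma p'\psi_v,\qquad p'\in\mathcal P.$$
The hypotheses follow from (2.7), (4.3) and (5.3). We obtain $(\nu,\lambda)\ne0$ satisfying (2.2), and $p'\in\mathcal P$ with measure $\mu'$, such that
$$\nu\Delta_0(v)+\sum\lambda_i\Delta_i(v)+\nu r\int_\Sigma p'\psi_v\ge0\qquad(v\in\mathcal T).$$

Let $p''$ be the adjoint state for $(\bar a,\nu\pi_0+\sum\lambda_i\pi_i)$, given by Lemma 3.4. Set $p=p''+\nu rp'$ and $\mu=\nu r\mu'$. Formula (3.6) for $p''$, together with Lemma 4.2, gives (2.5). □

## 6. Counterexamples

We use two observations.

First, let $0<t_2<\tau<T$, and let $v\ge0$ be a bounded function on $\Sigma$ that vanishes for $t\ge t_2$. After time $t_2$, the function $Kv$ is a nonnegative solution of the homogeneous problem, with constant mass $\int_\Sigma v$. By (F2) and the connectedness of $\Omega$, on $Q_\tau:=\overline\Omega\times[\tau,T]$ we have

$$C^{-1}\int_\Sigma v\le Kv\le C\int_\Sigma v,\qquad[Kv]_{C^\alpha(Q_\tau)}\le C\int_\Sigma v. \tag{6.1}$$

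Second, suppose $X_k\to X_0$ in $\overline Q$ and $b_k>0$. Then there is a smooth function $\beta$ with

$$\beta(X_0)=0,\qquad\beta>0\text{ elsewhere},\qquad\beta(X_k)\le b_k. \tag{6.2}$$

Indeed, for each $j$ take a smooth nonnegative function that vanishes exactly on $\{|X-X_0|\le1/j\}$. It is nonzero at $X_k$ for only finitely many $k$. Sum these functions with sufficiently small positive coefficients.

### 6.1. Proof of Theorem 2.1(ii)

We build a nonlinearity that is invisible to linearization at $0$. At every amplitude, however, it absorbs a fixed fraction of the state at some point.

**Step 1: splitting the weight.** Let (2.6) fail for some $\tau\in(0,T)$. By monotone convergence there are $\delta_0>0$ and integers $n_1<n_2<\cdots$ with
$$\|K(m1_{\{n_k<m\le n_{k+1},\ t>\tau\}})\|_\infty\ge\delta_0.$$
Each of these potentials is continuous and attains its maximum at a point $X_k\in Q_\tau$. After passing to a subsequence, $X_k\to X_0\in Q_\tau$.

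Put $t_1=\tau/3$ and $t_2=2\tau/3$. Let $V=[0,1]$ for $t<t_2$, and $V=\{0\}$ otherwise. For $v\in V_{ad}$ set
$$\rho_1=K(v1_{\{t<t_1\}})(X_0),\qquad\rho_2=K(v1_{\{t\ge t_1\}})(X_0),\qquad\rho=\rho_1+\rho_2.$$
By (6.1), $\rho_1$ and $\rho_2$ are integrals of $v$ against bounded densities, and $\rho>0$ unless $v=0$. Moreover, for some $B\ge1$,

$$\rho/B\le Kv(X)\le B\rho,\qquad|Kv(X)-\rho|\le B\rho|X-X_0|^\alpha\qquad(X\in Q_\tau). \tag{6.3}$$

Set
$$\delta=\min\{\delta_0,1/(2B^2)\},\qquad c=\delta/(48B).$$
Discard finitely many indices so that $B|X_k-X_0|^\alpha\le c$ for all $k$. Multiply the remaining pieces of $m$ by suitable constants in $(0,1]$. We obtain bounded functions $m_k\ge0$, carried by disjoint subsets of $\{t>\tau\}$, with

$$\sum_km_k\le m,\qquad Km_k\le\delta,\qquad Km_k(X_k)=\delta. \tag{6.4}$$

**Step 2: the state equation.** Let $\varepsilon_1=\max_{V_{ad}}\rho$. For $k\ge2$ choose $0<\varepsilon_k\le\varepsilon_{k-1}/4$ with $\varepsilon_k\|m_k\|_\infty\le1$. Define
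$$\chi_k=\Theta_{\varepsilon_k}-\Theta_{\varepsilon_{k+1}},\qquad\mathfrak n(X,y)=\sum_km_k(X)\chi_k(y).$$
Then $0\le\chi_k'\le1$, $0\le\chi_k\le2\varepsilon_k$, $\chi_k=0$ on $(-\infty,\varepsilon_{k+1}]$, and $\sum_k\chi_k(y)\le y^+$. Consequently $\mathfrak n$ is bounded and smooth in $y$, with
$$0\le\mathfrak n'_y\le m,\qquad\mathfrak n(X,0)=\mathfrak n'_y(X,0)=0.$$

Take $y_0=0$, $f=\mathfrak n$ on $Q$, and $g=\mathfrak n-v$ on $\Sigma$. By Lemma 3.3, every $v\in V_{ad}$ has a state
$$y_v=Kv-K\mathfrak n(\cdot,y_v).$$
It is Hölder continuous by (F2), and it equals $Kv$ for $t\le\tau$.

On $Q_\tau$ we have $y_v\le Kv\le B\rho$. By (6.4),
$$K\mathfrak n(\cdot,y_v)\le\delta\sum_k\chi_k(B\rho)\le\delta B\rho.$$
Therefore

$$y_v\ge u:=\rho/(2B)\quad\text{on }Q_\tau. \tag{6.5}$$

Let $v\ne0$, and choose $k$ with $4\varepsilon_{k+1}\le u<4\varepsilon_k$. Then
$$\chi_k(u)\ge\min(u,\varepsilon_k)-2\varepsilon_{k+1}\ge\tfrac12\min(u,\varepsilon_k)\ge u/8.$$
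By (6.4) and (6.5), $K\mathfrak n(\cdot,y_v)(X_k)\ge\delta u/8=3c\rho$.

Fix $\beta$ as in (6.2), with $b_k=c\,\varepsilon_{k+1}$. For the index just chosen, $\beta(X_k)\le c\rho$, and $Kv(X_k)\le(1+c)\rho$ by (6.3). Hence

$$\min_{Q_\tau}(y_v+\beta)\le(1-c)\rho\qquad\text{for all }v\in V_{ad}. \tag{6.6}$$

**Step 3: the control problem.** For $z\in C(\overline Q)$, solve the homogeneous linear problem from time $t_1$ with initial value $z(\cdot,t_1)$. Let $\mathcal L(z)$ be the value of this solution at $X_0$. By the maximum principle, $\mathcal L$ is a probability measure on $\overline\Omega\times\{t_1\}$. We have $\mathcal L(y_v)=\mathcal L(Kv)=\rho_1$.

Take $\overline D=\overline Q$, let $\Phi$ be the identity, and set
$$\mathcal C=\{z\mid z+\beta\ge\mathcal L(z)\text{ on }Q_\tau\},\qquad J=\rho_2-\frac c2\,\rho.$$
The set $\mathcal C$ is closed and convex, and it contains $0$. If $v\ne0$ vanishes for $t<t_1$, then $\rho_1=0$. In that case $y_v$ and $Kv$ are interior to $\mathcal C$, by (6.3) and (6.5).

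For every $v\in V_{ad}$, (6.6) gives
$$2\operatorname{dist}(y_v,\mathcal C)\ge\rho_1-(1-c)\rho=c\rho-\rho_2.$$
Thus
$$J+2\operatorname{dist}(y_v,\mathcal C)\ge\frac c2\,\rho.$$
So $(0,0)$ is the unique solution of $(P)$, and also of the penalized problem.

**Step 4: there are no multipliers.** Suppose that (2.2)–(2.5) hold. If $z(X_0)>\mathcal L(z)$, then $\theta z\in\mathcal C$ for small $\theta>0$, because $\beta>0$ away from $X_0$. By (2.3), $\mu$ is nonpositive on this open half-space. Hence $\mu=\kappa(\mathcal L-\delta_{X_0})$ with $\kappa\ge0$.

Since $\bar a=0$, we have $p=K^*\mu$, and (2.5) reads
$$\nu\Big(\rho_2-\frac c2\rho\Big)-\kappa\rho_2\ge0\qquad\text{for all }v\in V_{ad}.$$
The control $1_{\{t<t_1\}}$ gives $\nu=0$. The control $1_{\{t_1\le t<t_2\}}$ then gives $\kappa=0$. □

### 6.2. Proof of Corollary 2.2

The Neumann heat kernel $\mathsf k$ of a bounded Lipschitz domain satisfies two-sided Gaussian bounds [10]. For $x,x'\in\overline\Omega$ and $0<t\le T$,

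$$C^{-1}t^{-N/2}e^{-C|x-x'|^2/t}\le\mathsf k(t,x,x')\le Ct^{-N/2}e^{-|x-x'|^2/(Ct)}. \tag{6.7}$$

By the upper bound, $K^*\delta_X$ is bounded in $L^{(N+2)/N,\infty}(Q)$ and in $L^{(N+1)/N,\infty}(\Sigma)$, uniformly in $X$. Hölder's inequality in Lorentz spaces gives (2.6), and hence (i).

Fix $s_0\in\Gamma$ and put $X_*=(s_0,T)$, $r_j=2^{-j}\sqrt T$, and
$$P_j=\{|x-s_0|<r_j,\ \ r_{j+1}^2<T-t<r_j^2\}.$$
Let $\varphi_j=r_j^{-2}1_{P_j\cap Q}$ in the *interior case*, and $\varphi_j=r_j^{-1}1_{P_j\cap\Sigma}$ in the *boundary case*. For a fixed $j_0\ge1$, set

$$m=\sum_{j\ge j_0}\varphi_j/j. \tag{6.8}$$

The measures of $P_j\cap Q$ and $P_j\cap\Sigma$ are comparable to $r_j^{N+2}$ and $r_j^{N+1}$. So $m\in L^{N/2+1}(Q)$ in the interior case, and $m\in L^{N+1}(\Sigma)$ in the boundary case.

By (6.7), $\int_\Omega\mathsf k\,dx'\le C$ and $\int_\Gamma\mathsf k\,ds\le Ct^{-1/2}$. Also $K^*\delta_{X_*}\ge C^{-1}r_j^{-N}$ on $P_j$. In both cases this yields

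$$K\varphi_j\le C,\qquad K\varphi_j(X_*)\ge c_0>0,\qquad\|\varphi_j\|_1\to0. \tag{6.9}$$

Since $\sum1/j=\infty$, condition (2.6) fails for $\tau=T/2$. Theorem 2.1(ii), applied in the interior case, proves (ii).

In the boundary case, $m$ takes the value $\kappa_j=1/(jr_j)$ on $P_j\cap\Sigma$. Choose $j_0$ so that $\kappa_j\ge3$ and $\kappa_{j+1}\ge\kappa_j+2$ for $j\ge j_0$. On $P_j\cap\Sigma$, the function $\mathfrak n$ of Section 6.1 is a function $\mathfrak n_j(y)$ of $y$ alone, with $0\le\mathfrak n_j'\le\kappa_j$.

Take $\varsigma\in C_c^\infty(-1,1)$ with $0\le\varsigma\le1$ and $\varsigma=1$ on $[-\frac12,\frac12]$. Define
$$g(y,v)=-v\,\varsigma(v/2)+\sum_{j\ge j_0}\varsigma(v-\kappa_j)\,\mathfrak n_j(y).$$
This function is smooth and bounded, and $0\le g'_y\le1+|v|$. Replace $V$ by $\{\kappa_j\}$ on $P_j\cap\Sigma$, and let $J$ depend only on $v1_{\{t<t_2\}}$, as before.

The map $v\mapsto v+m$ takes the old admissible controls onto the new ones. It preserves states, costs, the coefficient $\bar a$, and increments of the Hamiltonian. So the principle fails at the unique solution $(0,m)$. This proves (iii). □

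### 6.3. Proof of Theorem 2.4

Take $m$ from (6.8), in either case. Let $y_0=0$, $O=Q$ and $J=-\int_\Sigma v$. Let $V=[0,1]$ for $t<T/4$, and $V=\{0\}$ otherwise. The state is $y_v=K_mv$. It is continuous for $t<T$, because $m$ is bounded on $\{t\le T'\}$ for every $T'<T$.

Put $X_j=(s_0,T-r_j^2)$. We claim that
$$y_v(X_j)\ge c_j\int_\Sigma v,$$
with $c_j>0$ independent of $v$. At time $T/2$, such a bound holds on all of $\overline\Omega$ by (6.1). For a bounded potential $a\ge0$, the homogeneous solution equal to $1$ at time $t'$ satisfies, on $[t',t'+\theta]$, the lower bound
$$1-K(a1_{\{t'<t<t'+\theta\}})\ge\tfrac12.$$
By (3.1), $\theta>0$ can be chosen independently of $t'$. Finitely many applications of the comparison principle prove the claim.

Choose $\beta$ as in (6.2), vanishing only at $X_*$, with $\beta(X_j)\le c_j/j$. Every $v\ne0$ then violates $y_v\le\beta$ near $X_j$ for large $j$. So $(0,0)$ is the only feasible pair, and $S=\{X_*\}$.

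Suppose that $p$ is an adjoint state for $(m,\kappa\delta_{X_*})$, with $\kappa\ge0$. Taking $\psi=\varphi_j$ in (2.1) gives
$$\int_Zp\varphi_j=\kappa K\varphi_j(X_*)-\int_Zmp\,K\varphi_j.$$
By (6.9) and (3.1), the functions $K\varphi_j$ are uniformly bounded and tend to zero in measure. Since $mp\in L^1$, the last integral tends to zero. Hence $\liminf_j\int|p|\varphi_j\ge c_0\kappa$. On the other hand,
$$\sum_{j\ge j_0}\frac1j\int_Z|p|\varphi_j=\int_Zm|p|<\infty.$$
It follows that $\kappa=0$. Then $p=0$ by Lemma 3.4, and (2.5) gives $\nu=0$. □

**Remark 6.1.** The optimal state here is continuous. So the conclusion of [6, Theorem 2.1] fails at each critical exponent even for a linear equation and the constraint $y\le\beta$. The example also shows that the loss of mass in Lemma 3.5 can be total. If $a_k=m$ and probability densities $\mu_k$ converge to $\delta_{X_*}$, then $\mu^\#=0$.
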